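# A Square-Root Barrier for Approximating Optimal Revenue in Vehicle Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the optimal dynamic pricing revenue of a vehicle sharing network can be approximated in polynomial time. With $N$ locations, $C$ vehicles and concave revenue rates, static prices found by convex optimization are known to lose at most a $\min\{1/2,\sqrt{N/C}\}$ fraction of this revenue. The worst case of static pricing is known exactly, but it places no limit on other algorithms.

We prove a limit of the same order for all polynomial-time algorithms. There is an absolute constant $c>0$ such that, for every fixed rational $\theta>0$, it is NP-hard to approximate the optimal revenue within a factor better than $1-c\min\{1,\sqrt\theta\}$ on networks with $N=\lfloor\theta C\rfloor$. This holds for linear demand and travel times that are constant or shifted exponential. When every travel time is exponential or zero and $\theta\le1$, we obtain the factor $1-c\sqrt{\theta/\log(2/\theta)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both limits also apply, with $c/2$ in place of $c$, to policies that can be constructed and simulated in polynomial time and need only a polynomial warm-up period.

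## 1. Introduction

An operator of shared bikes, cars or robotaxis uses prices both to collect revenue and to move its fleet. The best price for a trip depends on where every vehicle is and on how long each busy vehicle has been traveling. This state space is too large for dynamic programming, so much of the theory concerns static policies, which post one price per origin–destination pair.

Static policies are now well understood. For $C$ vehicles, $N$ locations and zero travel times, Waserhole and Jost (2016) and Banerjee et al. (2022) show that they earn a $\frac{C}{C+N-1}$ fraction of the dynamic optimum. With travel times, Benjaafar and Shen (2023) bound the relative loss by $O(\sqrt{N/C})$. Elmachtoub and Shi (2026) determine the exact worst-case ratio $\gamma_{C,N}$ and show that it is at least $\frac{C}{C+\min\{C-1,\sqrt{CN}\}}$. They also compute the best static policy by a convex program.

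However, the tightness of $\gamma_{C,N}$ is a statement about static policies only. On the tight instance of Elmachtoub and Shi, a simple rule that looks at the number of idle vehicles at the origin is asymptotically optimal. In a single queue, state-dependent prices are known to improve on square-root losses (Kim and Randhawa 2018). One might therefore hope that a stronger relaxation, or a diffusion approximation, gives an efficient algorithm with loss $o(\sqrt{N/C})$ on every network.

We show that this is impossible unless $\mathrm P=\mathrm{NP}$. For every fixed ratio $\theta$ of locations to vehicles, it is NP-hard to approximate the optimal revenue within a factor better than $1-c\min\{1,\sqrt\theta\}$, where $c>0$ does not depend on $\theta$ (Theorem 1). The instances have linear demand and constant or shifted exponential travel times. Thus the worst-case loss of the static convex program is optimal among polynomial-time algorithms, up to a constant factor, at every ratio.

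For the finite-state model, in which travel times are exponential or zero, the same holds for $\theta\le1$ up to a factor $\sqrt{\log(2/\theta)}$ (Theorem 2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both limits carry over to efficient policies with a polynomial warm-up period (Corollary 1). The constant $c$ is very small and we do not optimize it. The number of locations is part of the input, and we make no claim for a fixed network.

### 1.1. Related Literature

Besides the static guarantees above, asymptotic guarantees are known for fluid-based routing (Braverman et al. 2019), Lagrangian pricing in hub-and-spoke networks (Balseiro et al. 2021), and mirror backpressure (Kanoria and Qian 2024). We are not aware of a published inapproximability result for the model studied here.

For other stochastic control problems, Papadimitriou and Tsitsiklis (1999) prove that optimal control of multiclass closed queueing networks is EXP-complete. Papadimitriou et al. (2021) prove that the best online policy for stochastic bipartite matching is PSPACE-hard to approximate within some constant. Closest in spirit, Yan and Varma (2026) prove constant-gap NP-hardness for stationary matching with abandonment and deduce limits on efficient policies that converge quickly. Our Corollary 1 is a deduction of the same kind. Our model has identical vehicles and no abandonment, and we determine the order of the hardness gap as the system approaches its fluid limit.

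The proof borrows from inventory theory. Reiman (2004) introduced constant-order policies for lost-sales systems, and Goldberg et al. (2016) proved that they are asymptotically optimal for long lead times. Our Lemma 2 adapts the coupling of Goldberg et al., which bounds the inventory of an arbitrary policy by looking back to the maximizer of a random walk with constant drift. We need a version in which the policy also controls the variance and may change it over time. The concave cost that we exploit is the risk pooling effect of Eppen (1979), which also drives the location–inventory model of Shen et al. (2003).

## 2. Model and Preliminaries

We use the model of Elmachtoub and Shi (2026). A fleet of $C$ vehicles moves on a strongly connected directed network with $N$ locations, in which self-loops are allowed. Customers for arc $(i,j)$ arrive as a Poisson process of rate $\Lambda_{ij}$. A customer is served if her valuation exceeds the posted price and a vehicle is idle at $i$. Otherwise she is *lost*. A served customer pays at once, and her vehicle becomes idle at $j$ after a travel time whose distribution depends on the arc. All arrivals, valuations and travel times are independent.

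Demand is *linear* if valuations on each arc are uniform on an interval $[0,f_{ij}]$. The revenue rate $f_{ij}\lambda(1-\lambda/\Lambda_{ij})$ is then concave in the effective arrival rate $\lambda$.

A policy may randomize and may use the whole observed history. All vehicles start idle at one given location. Let $\mathcal R_t$ be the expected revenue of a policy in $[0,t]$ divided by $t$. Let $\mathcal R^*$ be the supremum of $\limsup_t\mathcal R_t$ over all policies.

### 2.1. The Static Guarantee

For concave revenue rates, Theorems 1 and 3 of Elmachtoub and Shi (2026) show that the optimal static revenue is the value of a convex program and is at least a $\gamma_{C,N}$ fraction of the optimal dynamic revenue, where
$$1-\gamma_{C,N}\le\min\{1/2,\sqrt{N/C}\}.\tag{1}$$
Their benchmark is the best stationary policy, whose prices depend on vehicle counts and elapsed travel times. They assume it is ergodic and induces a strongly connected network.

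Our theorems hold for that benchmark as well as for $\mathcal R^*$. Our revenue upper bound covers every policy, and our revenue lower bound is attained by an ergodic stationary policy.

### 2.2. Two Tools

We reduce from bounded three-dimensional matching (Kann 1991), in the gap form proved by Petrank (1994). There are constants $\beta\ge1$ and $\varepsilon_0\in(0,1)$ for which the following problem is NP-hard. The input is a set $U$ of $3q$ elements and three-element subsets $S_1,\dots,S_n$. Each element lies in at least one and at most $\beta$ subsets, so $q\le n\le\beta q$. One must distinguish two cases.

- **Yes:** some $q$ of the subsets partition $U$.
- **No:** every pairwise disjoint collection has at most $(1-\varepsilon_0)q$ subsets.

We set $\varepsilon=\varepsilon_0/144$ and $\eta=\varepsilon/(20\beta)$.

The second tool concerns a standard Brownian motion $W$. For $L>0$ let $\mu=1/(\sqrt2L)$, and let $\tau$ maximize $W(w)-\mu w$ over $[0,T]$. For $T=\infty$ the maximum has mean $1/(2\mu)$, and differentiating in $\mu$ gives $\mathbb E\tau=1/(2\mu^2)=L^2$. Hence $\mathbb EW(\tau)=1/\mu=\sqrt2L$ in that case. Both the maximum and the maximizer are nondecreasing in $T$. By monotone convergence and Brownian scaling, there is a constant $\kappa=\kappa(\eta)$ such that $T=\kappa L^2$ gives
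$$\mathbb E\tau\le L^2,\qquad \mathbb EW(\tau)\ge(\sqrt2-\eta)L.\tag{2}$$

## 3. The Hardness of Dynamic Pricing

**Theorem 1.** *There is an absolute constant $c>0$ such that the following problem is NP-hard for every fixed rational $\theta>0$. The input is a number $V>0$ and an instance with $N=\lfloor\theta C\rfloor$, linear demand, and travel times that are constant or shifted exponential. The task is to distinguish*
$$\mathcal R^*\ge V\qquad\text{from}\qquad \mathcal R^*\le\bigl(1-c\min\{1,\sqrt\theta\}\bigr)V.$$

Theorem 1 limits any polynomial-time algorithm that returns a policy together with a valid lower bound on its revenue. It equally limits any upper bound on $\mathcal R^*$ that can be computed in polynomial time, whether it comes from a fluid, Lagrangian or other relaxation.

**Comparison to Prior Guarantees.** The gap in Theorem 1 matches (1) up to an absolute constant for every $\theta$. Travel times are essential for a gap of this order. Without them, static pricing loses at most an $N/C$ fraction.

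**Intuition on the Square-Root Gap.** If a wrong combinatorial choice wasted a constant number of vehicles per location, the relative gap would only be of order $N/C$. We need it to waste about $L\approx\sqrt{C/N}$ vehicles per location, under every policy.

We give each subset $S_j$ a location with unit demand rate. An idle vehicle there costs 1 per unit time, and a lost customer costs $L^2$. Vehicles take so long to arrive that the operator cannot react to the local inventory. If supply falls short of demand by $\delta$ and their difference has variance $\sigma^2$ per unit time, the cost is about $\sigma^2/(2\delta)+L^2\delta$. Its minimum over $\delta$ is $\sqrt2\sigma L$.

Demand contributes 1 to $\sigma^2$. Supply sent on a timetable with constant travel time contributes nothing. Supply with widely dispersed travel times arrives like a Poisson process and contributes its rate. Each element of $U$ generates supply of the latter kind at rate about $1/3$, which must go to subsets containing that element. Since the square root is concave, the cheapest plan concentrates this supply on $q$ subsets that partition $U$.

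### 3.1. Proof of Theorem 1

Fix an integer $K\ge\max\{2,\,4e\kappa,\,(6\kappa/\eta)^2\}$. For an integer $L$, put
$$D=KL^2,\quad T=\kappa L^2,\quad C=5nD,\quad H=(nL)^8,\quad \zeta=(nL)^{-20},\quad M=\zeta^{-4},\quad k=\lceil\log_2L\rceil.$$
Throughout, $L\ge L_0$ for a sufficiently large absolute constant $L_0$. Asymptotic notation refers to $L\to\infty$ and is uniform over set systems.

**The network.** There is a hub $0$, where all vehicles start, a location $v$ for each element, and a location $j$ for each subset. Auxiliary locations $z$ bring the total to $N$, which we choose at the end. Let $\Delta=D$, and let $\Xi$ be exponential with mean $D$. The arcs are as follows.

| Arc | Type | Travel time | Arrival rate $\Lambda$ | Maximum valuation $f$ |
|---|---|---|---|---|
| $(0,0)$ | fast | exponential, mean $\zeta^3$ | $M^2$ | $\zeta^3$ |
| $(0,j)$ | fast | $\Delta$ | $M^2$ | $D+L^2$ |
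| $(v,j)$, $v\in S_j$ | fast | $\Delta+\Xi$ | $M^2$ | $2D+2L^2$ |
| $(0,v)$ | slow | $0$ | $(1-1/L)/3$ | $1/(2N)$ |
| $(j,0)$ | slow | $0$ | $1$ | $1/(2N)$ |
| $(0,z)$, $(z,0)$ | auxiliary | $0$ | $1$ | $1/(2N)$ |

As an exception, one auxiliary arc $(0,z)$, the *clock*, has travel time $H$. A vehicle on the clock is counted as idle. We call $(0,j)$ and $(v,j)$ *routes*. On a fast arc, $f$ is the mean travel time plus a *premium* of $0$, $L^2$ or $2L^2$.

We prove the lemmas for this *basic version* and, at the same time, for an *exponential version* used in Section 3.2. That version has no clock. Each route becomes a path of fast arcs through new locations. The path has $k$ arcs with exponential travel times of mean $D/k$, whose sum is now called $\Delta$. For $(v,j)$, one more arc with travel time $\Xi$ follows. Each of these arcs has $\Lambda=M^2$ and $f$ equal to its mean travel time, with the route's premium added on its first arc.

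In both versions,
$$\mathbb E\Delta=D,\qquad \mathbb P(\Delta\le T)\le L^{-2},\qquad \mathbb E|\Delta-D|=o(L^2).\tag{3}$$
This is immediate for the basic version. For the exponential version, $\mathbb P(\Delta\le T)\le(kT/D)^k/k!\le(e\kappa/K)^k\le4^{-k}$ and $\mathbb E|\Delta-D|\le D/\sqrt k$.

**From revenue to cost.** Define the cost of a policy by
$$J_t=\frac1t\,\mathbb E\Bigl[\int_0^t\#\{\text{idle vehicles at time }u\}\,du+L^2\,\#\{\text{customers lost on slow arcs by time }t\}\Bigr].$$
Let
$$\Gamma=C+L^2\bigl(n+q(1-1/L)\bigr),\qquad \Phi=2q+\sqrt2\,(n-q).$$

**Lemma 1.** *For every policy and $t\ge H$, $\mathcal R_t\le\Gamma-J_t+2$. If the policy sells fast trips only at the price $(1-1/M)f$, then $\mathcal R_t\ge\Gamma-J_t-2$.*

A *journey* is one vehicle's passage along a route. Its *nominal arrival* is its start time plus its total travel time. The actual arrival is later only if the vehicle waits at an interior location of the route. A journey on $(v,j)$ is *ripe* from its start time plus $\Delta$ until its nominal arrival. Let $Dy_{vj}(u)$ be the number of ripe journeys on $(v,j)$ at time $u$, and put
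$$s_j(u)=\min\Bigl\{1,\sum_{v\in S_j}y_{vj}(u)\Bigr\}.$$

Let $J_t^j$ be the part of $J_t$ due to customers lost on $(j,0)$ and to vehicles idle at $j$ or at interior locations of routes into $j$. Let $J_t^v$ be the part due to customers lost on $(0,v)$ and to vehicles idle at $v$. The key step shows that every policy pays for the variance it creates.

**Lemma 2.** *For every policy, every $j$ and every $t\ge H$,*
$$J_t^j\ge L\Bigl(\frac1t\int_0^t\mathbb E\sqrt{2(1+s_j(u))}\,du-4\eta\Bigr).$$

*Proof.* Let $\Pi(u)$ count the customers on $(j,0)$ up to time $u$, and let $I(u)$ count those lost. Let $Y(u)\ge0$ be the number of nominal arrivals at $j$ by time $u$ minus the number of customers served. Thus $Y$ counts the vehicles idle at $j$ and the journeys between their nominal and actual arrivals. During $[0,t]$, a journey spends no longer in the latter state than it spends waiting along its route. Hence
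$$tJ_t^j\ge\mathbb E\int_0^tY(u)\,du+L^2\,\mathbb EI(t).\tag{4}$$

*Step 1: isolating the noise.* Fix $u\le t-T$. Let $\mathcal G$ be generated by the history up to $u$, the nominal arrivals up to $u$, and all stages of $\Delta$ for the journeys started by $u$. A journey's value of $\Xi$ cannot affect the history before its nominal arrival. So, given $\mathcal G$, the remaining nominal times of ripe journeys are independent exponentials of mean $D$. They are also independent of the values of $\Xi$ for journeys not yet ripe and of the future increments of $\Pi$.

Write $s=s_j(u)$ and mark $sD$ ripe journeys into $j$. Let $A(w)$ count their nominal arrivals in $(u,u+w]$, and let $\bar A(w)=\mathbb E[A(w)\mid\mathcal G]\le w$. For $w\in[0,T]$ put
$$Z(w)=A(w)-\bar A(w)-\bigl(\Pi(u+w)-\Pi(u)-w\bigr).$$
Then
$$Y(u+w)-Y(u)=Z(w)+P(w)+A'(w)+I(u+w)-I(u).\tag{5}$$
Here $A'$ counts nominal arrivals of journeys started after $u$. The term $P(w)$ is $\bar A(w)-w$ plus the nominal arrivals in $(u,u+w]$ of unmarked journeys started by $u$. Given $\mathcal G$, the processes $Z$ and $P$ are independent.

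*Step 2: Brownian approximation.* All expectations in this step are conditional on $\mathcal G$. Represent each marked arrival as the first point of its own Poisson process of rate $1/D$. The superposition of these processes can be written as $\Pi'(sw)$ for a unit-rate Poisson process $\Pi'$.

The number of later points, $\Psi(w)=\Pi'(sw)-A(w)$, has intensity $A(w)/D$. Therefore $\Psi-\mathbb E\Psi$ is the sum of $D^{-1}\int_0^w(A-\bar A)$ and a martingale whose variance at time $T$ is at most $T^2/(2D)$. Since $\operatorname{Var}A(w)\le T\le D$, Doob's inequality gives
$$\mathbb E\sup_{w\le T}|\Psi(w)-\mathbb E\Psi(w)|\le\frac{T^{3/2}}D+\frac{\sqrt2\,T}{\sqrt D}\le\frac{3T}{\sqrt D}\le\frac{\eta L}2.$$

A centered unit-rate Poisson process can be coupled with a Brownian motion so that their expected uniform distance on $[0,T]$ is $o(\sqrt T)=o(L)$. This follows from Donsker's theorem, with uniform integrability supplied by Doob's inequality. Apply this coupling to $\Pi'$ and to the increments of $\Pi$, obtaining independent Brownian motions $W_1$ and $W_2$. Then $W(w)=(W_1(sw)-W_2(w))/\sqrt{1+s}$ is a standard Brownian motion, and
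$$\mathbb E\sup_{w\le T}\bigl|Z(w)-\sqrt{1+s}\,W(w)\bigr|\le\eta L.\tag{6}$$
We realize $W$ by sampling from its conditional law given $(s,Z)$ with fresh randomness. Then $(Z,W)$ is independent of $P$ given $\mathcal G$.

*Step 3: looking back twice.* For a process $F$ on $[0,T]$, write $F[w]=F(T)-F(T-w)$. Let $\tau$ maximize $W[w]-w/(\sqrt2L)$ over $[0,T]$. Since $W[\cdot]$ is a standard Brownian motion given $\mathcal G$, the law of $\tau$ depends on neither $\mathcal G$ nor $u$, and (2) applies. Let $\tau'$ have the same law and be independent of everything else.

Because $Y\ge0$ and both $A'$ and $I$ are nondecreasing, (5) gives
$$Z[\tau]+P[\tau]\le Y(u+T)\le Y(u+T-\tau')+Z[\tau']+P[\tau']+A'(T)+I(u+T)-I(u+T-\tau').$$
Independence gives $\mathbb EP[\tau]=\mathbb EP[\tau']$ and $\mathbb EZ[\tau']=0$. So the supply already scheduled by the policy cancels. By (2) and (6),
$$\mathbb EY(u+T-\tau')+\mathbb E\bigl[I(u+T)-I(u+T-\tau')\bigr]+\mathbb EA'(T)\ge(\sqrt2-\eta)L\,\mathbb E\sqrt{1+s_j(u)}-2\eta L.$$

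*Step 4: averaging over time.* Integrate over $u\in[0,t-T]$. The first term contributes at most $\mathbb E\int_0^tY$. The second contributes at most $\mathbb E\tau'\cdot\mathbb EI(t)\le L^2\,\mathbb EI(t)$.

A journey is counted in $A'(T)$ only if its $\Delta$ is at most $T$, and then only for $u$ in an interval of length at most $T$. At most $\Pi(t)+C$ journeys into $j$ start by time $t$. By (3) and Wald's identity, the third term contributes at most $\kappa(t+C)$.

Using (4) and $\sqrt{1+s_j}\le\sqrt2$, we obtain
$$tJ_t^j\ge L\int_0^t\mathbb E\sqrt{2(1+s_j(u))}\,du-(2+\sqrt2)\eta Lt-2LT-\kappa(t+C).$$
The last two terms are $o(Lt)$ because $t\ge H$. ∎

The next lemma shows that a policy cannot cheaply suppress the supply from an element or release it in bursts.

**Lemma 3.** *For every policy, every $v$ and every $t\ge H$,*
$$\frac1t\int_0^t\mathbb E\Bigl|\sum_jy_{vj}(u)-\frac13\Bigr|\,du\le\frac3L+\frac{J_t^v}{L^2}.$$

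In the No case, this supply cannot be concentrated.

**Lemma 4.** *In the No case, let $y_{vj}\ge0$ for $v\in S_j$, and let $s_j=\min\{1,\sum_{v\in S_j}y_{vj}\}$. Then*
$$\sum_j\sqrt{2(1+s_j)}\ge\Phi+\sqrt2\,\varepsilon q-\sum_v\Bigl|\sum_jy_{vj}-\frac13\Bigr|.$$

Apply Lemma 4 at every time and on every sample path. Together with Lemmas 2 and 3, it shows that in the No case
$$J_t\ge\sum_jJ_t^j+\sum_vJ_t^v\ge L\bigl(\Phi+\sqrt2\,\varepsilon q-4\eta n\bigr)-9q+\Bigl(1-\frac1L\Bigr)\sum_vJ_t^v\ge L(\Phi+\varepsilon q).$$
The last inequality uses $4\eta n\le\varepsilon q/5$ and $L\ge L_0$. By Lemma 1, every policy then satisfies
$$\mathcal R_t\le\Gamma-L\Phi-\varepsilon qL+2\qquad\text{for all }t\ge H.\tag{7}$$

In the Yes case, a timetable does better.

**Lemma 5.** *In the Yes case, some ergodic stationary policy has long-run revenue at least $\Gamma-L\Phi-o(nL)$.*

To finish, compute an integer $V$ with $\varepsilon qL/4\le\Gamma-L\Phi-V\le\varepsilon qL/2$. Then $0<V\le\Gamma\le7K\beta qL^2$. Put $c_0=\varepsilon/(21K\beta)$. Since $n\le\beta q$, Lemma 5 and (7) give
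$$\text{Yes: }\ \mathcal R^*\ge V,\qquad\quad \text{No: }\ \mathcal R_t\le V-\frac{\varepsilon qL}3\le\Bigl(1-\frac{c_0}L\Bigr)V\ \text{ for every policy and all }t\ge H.\tag{8}$$

Given $\theta$, take the basic version with $L=\max\{L_0,\lceil\theta^{-1/2}\rceil\}$ and $N=\lfloor\theta C\rfloor$. Then $N\ge10n$. This leaves room for the hub, the at most $4n$ element and subset locations, and at least one auxiliary location. Moreover, $1/L\ge\min\{1,\sqrt\theta\}/(2L_0)$. For fixed $\theta$, the values $N$ and $C$ and all numerators and denominators in the instance are polynomial in $n$. Theorem 1 follows for any $c\le c_0/(2L_0)$. ∎

### 3.2. Exponential Travel Times

When travel times are memoryless, the vehicle counts form a finite Markov decision process. Replacing each long trip by a chain of short ones costs only a logarithmic factor in the number of locations.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $\theta\in(0,1]$. On instances with $N=\lfloor\theta C\rfloor$, linear demand, and travel times that are exponential or zero, it is NP-hard to distinguish $\mathcal R^*\ge V$ from $\mathcal R^*\le\bigl(1-c\sqrt{\theta/\log(2/\theta)}\bigr)V$.*

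*Proof.* Take the exponential version, with $L$ the least integer such that $L\ge L_0$ and $\theta L^2\ge\lceil\log_2L\rceil$. Then $L=O(\sqrt{\log(2/\theta)/\theta})$. The construction needs at most $1+4n+4nk$ locations, and $N=\lfloor\theta C\rfloor\ge10nk$. Now apply (8). ∎

## 4. Efficient Policies

Theorems 1 and 2 concern the optimal value. To pass from values to policies we need a bound on the warm-up period. Otherwise a policy could search exhaustively for a partition of $U$ while it operates, without affecting its long-run average.

Let $\sigma$ be the size of an instance with its data written in unary, a convention that only helps the algorithm. A rule that assigns a policy to each instance is *efficient with guarantee $\alpha$* if there is a polynomial $p$ with two properties:

1. A randomized algorithm can construct the policy and simulate its revenue over $[0,t]$ in time $p(\sigma+t)$.
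2. The policy satisfies $\mathcal R_t\ge\alpha\mathcal R^*$ for all $t\ge p(\sigma)$.

**Corollary 1.** *Fix $\theta$, and let $1-\delta$ be the factor in Theorem 1 or Theorem 2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no rule is efficient with guarantee $1-\delta/2$ on the instances of that theorem.*

*Proof.* In our reduction $\sigma$ is polynomial in $n$. Let $t=\max\{H,p(\sigma)\}$. By (8), the rule gives $\mathcal R_t\ge(1-\delta/2)V$ in the Yes case and $\mathcal R_t\le(1-\delta)V$ in the No case. The realized revenue is at most the largest valuation times a Poisson variable, so its variance is polynomial in $n$. By Chebyshev's inequality, polynomially many independent simulations distinguish the two cases with probability at least $2/3$. ∎

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Let $tF_t$ be the expected sum of $f$ over the fast trips started by time $t$. Split each $f$ into its mean travel time and its premium.

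The first parts add up to the expected total duration of these trips. This equals $Ct$, minus the expected idle time in $[0,t]$, plus the expected travel time remaining at $t$. The last quantity is at most $2CD$.

The premiums pay $L^2$ for each journey, and a further $L^2$ for each journey that starts at an element. The number of journeys exceeds the number of trips on the arcs $(j,0)$ by between $0$ and $C$. The number of journeys from elements falls short of the number of trips on the arcs $(0,v)$ by between $0$ and $C$. So the premiums are within $L^2C$ of $L^2$ times the number of slow trips.

The slow arcs have total arrival rate $n+q(1-1/L)$. Therefore
$$|F_t-(\Gamma-J_t)|\le3CD/t\le1.$$
No customer pays more than $f$, and the slow and auxiliary arcs together earn at most 1 per unit time. Hence $\mathcal R_t\le F_t+1$, which gives the first claim. For the second, $\mathcal R_t\ge(1-1/M)F_t$ and $F_t\le\Gamma+1\le M$. ∎

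**Proof of Lemma 3.** Let $g(w)=\mathbb P(\Delta\le w<\Delta+\Xi)$. Then $0\le g\le1$, $\int g=D$, and $\int wg(w)\,dw=2D^2$.

Let $\Pi$ count the customers on $(0,v)$, which arrive at rate $a=(1-1/L)/3$. Let $I$ count those lost, and let $X$ be the number of vehicles idle at $v$. The number of journeys started from $v$ is $O=\Pi-I-X$. Write
$$D\sum_jy_{vj}(u)=m(u)+\int_0^ug(u-r)\,\bigl(d\Pi(r)-dI(r)-dX(r)\bigr).$$
Here $m(u)$ is the sum, over journeys from $v$, of the indicator that the journey is ripe at $u$ minus $g(u-r_i)$, where $r_i$ is its start time. We bound the four terms in turn.

(i) Sample the travel times of successive journeys from $v$ in advance. Those of the $i$th journey are independent of $r_i$ and of the start and travel times of earlier journeys. So the summands of $m(u)$ are martingale differences, and $\mathbb Em(u)^2\le\mathbb E\int_0^ug(u-r)\,dO(r)$. The integral of this bound over $u\in[0,t]$ is at most $D\,\mathbb EO(t)\le Dt$. By Cauchy–Schwarz, $\int_0^t\mathbb E|m(u)|\,du\le t\sqrt D$.

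(ii) The integral against $d\Pi$ has variance at most $D$ and mean $a\int_0^ug\le D/3$. Also
$$\int_0^t\Bigl(\frac D3-a\int_0^ug\Bigr)du\le\frac{Dt}{3L}+D^2.$$

(iii) The integral against $dI$ is nonnegative, and its integral over $u\in[0,t]$ is at most $DI(t)$.

(iv) Put $X=0$ at negative times. The integral against $dX$ is the average of $X(u-\Delta)-X(u-\Delta-\Xi)$ over an independent pair $(\Delta,\Xi)$. So its absolute value integrates to at most $2\int_0^tX$.

Adding these bounds and dividing by $Dt$ shows that the left side of the lemma is at most
$$\frac2{\sqrt D}+\frac1{3L}+\frac Dt+\frac{\mathbb EI(t)}t+\frac2{Dt}\,\mathbb E\int_0^tX.$$
Since $D\ge2L^2$ and $t\ge H$, this is at most $3/L+J_t^v/L^2$. ∎

**Proof of Lemma 4.** The left side is 1-Lipschitz in $y$ for the $\ell_1$ norm. We can make $\sum_jy_{vj}=1/3$ for every $v$, keeping $y\ge0$, by a total change of $\sum_v|\sum_jy_{vj}-1/3|$. So it suffices to treat that case, in which $s_j=\sum_{v\in S_j}y_{vj}$ and $\sum_js_j=q$.

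The second derivative of $\sqrt{1+s}$ is at most $-1/12$ on $[0,1]$. Hence
$$\sqrt{1+s}\ge1+(\sqrt2-1)s+\frac{s(1-s)}{24}.$$
If $s_j>5/6$, then $y_{vj}>1/6$ for all three $v\in S_j$. Such subsets are therefore pairwise disjoint, and there are at most $(1-\varepsilon_0)q$ of them. The values $s_j$ of the other subsets sum to at least $\varepsilon_0q$, so $\sum_js_j(1-s_j)/24\ge\varepsilon_0q/144=\varepsilon q$. Sum the displayed inequality over $j$ and multiply by $\sqrt2$. ∎

**Proof of Lemma 5.** Let $\mathcal J$ index $q$ subsets that partition $U$. Put $\delta_j=1/L$ for $j\in\mathcal J$ and $\delta_j=1/(\sqrt2L)$ otherwise. Put $b_j=1-\delta_j$.

We first analyze an *ideal system*, in which the fleet is unlimited and vehicles wait only at subset locations.

- Each customer on $(0,v)$ is served and immediately starts a journey to the subset in $\mathcal J$ that contains $v$.
- For $j\notin\mathcal J$, a journey on $(0,j)$ starts at each *timetable time* $i/b_j$, $i=1,2,\dots$
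- Each location $j$ serves every customer it can.

Different subset locations then evolve independently. Let $A_j$ count vehicle arrivals at $j$, and let $\Pi_j$ count its customers. The number of idle vehicles at $j$ is
$$\bar Y_j(t)=\sup_{0\le u\le t}\bigl(A_j(u,t]-\Pi_j(u,t]\bigr).$$

*Step 1: idle vehicles in the ideal system.* For $j\in\mathcal J$, the process $A_j$ is Poisson with intensity at most $b_j$. Comparison with a stationary M/M/1 queue gives $\mathbb E\bar Y_j(t)\le L$.

Now let $j\notin\mathcal J$ and drop the index. Put $G(u)=A(u)-\mathbb EA(u)$, which is zero for $u\le0$, and extend $\Pi$ to negative times. Since $\mathbb EA(u,t]\le b(t-u)+1$, for any fixed $\rho\in(0,1)$ we have
$$\bar Y(t)\le1+\sup_{w\ge0}\bigl((b+\rho\delta)w-\Pi(t-w,t]\bigr)+|G(t)|+\sup_{u\le t}\bigl(|G(u)|-\rho\delta(t-u)\bigr).\tag{9}$$
The first supremum is that of a Lévy process with negative mean and no upward jumps. It is therefore exponential, with the rate $\phi>0$ that solves $(b+\rho\delta)\phi=1-e^{-\phi}$. Since $1-e^{-\phi}\ge\phi-\phi^2/2$, its mean is at most $1/(2(1-\rho)\delta)$.

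In the basic version $G=0$. For the exponential version, let $h=\mathbb E|\Delta-D|+2=o(L^2)$. We claim that for every $a$,
$$\mathbb E\sup_{a\le u\le a+h}|G(u)|^4=O(h^2).\tag{10}$$
Let $a_i$ be the arrival time of the $i$th journey, and let $e_i=\mathbf 1\{i/b+D\le a\}$. The $a_i$ are independent. By symmetrization, we may replace $G(u)$ in (10) by $\sum_i\pm(\mathbf 1\{a_i\le u\}-e_i)$ with independent fair signs, losing a factor 16. Let
$$Q=\sum_i\bigl(|\mathbf 1\{a_i\le a\}-e_i|+\mathbf 1\{a<a_i\le a+h\}\bigr).$$
Given the $a_i$, the signed sum at $u=a$ has at most $Q$ nonzero terms, and its increments over the interval form a simple random walk with at most $Q$ steps. By Doob's inequality, its supremum has conditional fourth moment $O(Q^2)$. Finally, $Q$ is a sum of independent variables in $\{0,1,2\}$ with $\mathbb EQ\le2h$. So $\mathbb EQ^2=O(h^2)$, proving (10).

Let $G_m$ be the supremum of $|G|$ on $[t-(m+1)h,\,t-mh]$. The last supremum in (9) is at most $\rho L+\sum_{m\ge0}(G_m-\rho L-\rho\delta hm)^+$. By (10) and the inequality $(x-y)^+\le x^4/y^3$, the sum has mean
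$$O\bigl(\rho^{-3}(h^2/L^3+h/L)\bigr)=o(L).$$
Also $\mathbb E|G(t)|=O(\sqrt h)=o(L)$. Since $\rho$ is arbitrary, $\mathbb E\bar Y_j(t)\le L/\sqrt2+o(L)$ for $j\notin\mathcal J$, uniformly in $t$.

*Step 2: fleet size and lost customers in the ideal system.* Let $B_j(t)$ be the number of vehicles traveling to $j$ or idle there. For integers $0\le w\le m$, let $Q_w$ count the journeys into $j$ that start by time $m+1$ and arrive after time $m-w$. The formula for $\bar Y_j$ gives
$$\sup_{m\le t\le m+1}B_j(t)\le\max_{0\le w\le m}\bigl(Q_w-\Pi_j(m-w+1,m]\bigr),$$
where an empty interval contains no customers.

Each $Q_w$ is Poisson or a sum of independent Bernoulli variables. It is independent of $\Pi_j$ and has mean at most $b_jw+2D+2$. For $\phi=1/(4L)$ we have $(e^\phi-1)b_j-(1-e^{-\phi})\le-\phi^2$. Hence
$$\mathbb E\exp\Bigl(\phi\sup_{m\le t\le m+1}B_j(t)\Bigr)\le e^{(\phi+\phi^2)(2D+3)}\sum_{w\ge0}e^{-\phi^2w}\le e^{3\phi D}.$$
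By Jensen's inequality, $\mathbb EB_j(H)\le3D$. By independence across $j$ and Markov's inequality,
$$\mathbb P\Bigl(\sup_{t\le H}\sum_jB_j(t)>4nD\Bigr)\le He^{-\phi nD}.\tag{11}$$

The number of customers lost at $j$ by time $H$ equals $\Pi_j(H)$, minus the number of journeys started into $j$, plus $B_j(H)$. Its mean is at most $\delta_jH+3D+1$. Combined with Step 1, this bounds the ideal cost per unit time on $[0,H]$ by
$$q(L+L)+(n-q)\Bigl(\frac L{\sqrt2}+\frac L{\sqrt2}\Bigr)+o(nL)=L\Phi+o(nL).\tag{12}$$

*Step 3: implementation by prices.* To *open* a fast arc, post the price $(1-1/M)f$, so that willing customers arrive at rate $M$. To open any other arc, post $0$. To *close* an arc, post $f$. Vehicles leave each location in order of arrival. During $[0,H]$ the policy opens exactly the following arcs:

- all slow arcs, and all arcs leaving interior locations of routes;
- the first arc of $(v,j)$ for $j\in\mathcal J$;
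- the first arc of $(0,j)$ for $j\notin\mathcal J$, from each timetable time until one vehicle has entered it;
- the loop $(0,0)$, whenever more than $n$ vehicles are idle at the hub.

Couple this system with the ideal one, using the same slow customers and the same travel times for corresponding journeys. Let $\mathcal E$ be the event that the following hold on $[0,H]$.

(a) $\sum_jB_j(t)\le4nD$ at all times.

(b) Each fast arc has a customer with valuation above $(1-1/M)f$ in every interval of length $\zeta^2$.

(c) Every loop trip lasts at most $\zeta^2$.

(d) No slow customer arrives within $\zeta$ of a timetable time or of another slow customer, or within $\zeta$ after a vehicle arrival in the ideal system.

Condition (d) fails with probability $O(n^2H\zeta)$. By (11) and union bounds, the other conditions fail with probability exponentially small in $nL$. So $\mathbb P(\mathcal E^c)=O((nL)^{-10})$.

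On $\mathcal E$, the two systems serve the same slow customers. To see this, suppose they have done so up to some time. By (a), at least $nD-1\ge n$ vehicles are then at the hub or on its loop, even if one is on the clock. A timetable time or a slow customer causes at most $n$ departures from the hub, and by (b) these all occur within time $\zeta^2$. By (c), the hub again has at least $n$ idle vehicles after a further $\zeta^2$. By (d), this precedes the next such event, so the hub is never short.

By (b), a journey waits at most $C\zeta^2$ at each of at most $k+1$ locations. It therefore reaches $j$ less than $\zeta$ after its ideal copy. By (d), no customer arrives at $j$ in between. This completes the induction.

It follows that, on $\mathcal E$, the cost incurred at element, interior and subset locations is at most the ideal cost plus $\zeta$ per journey. The realized cost per unit time has second moment $O(n^2L^4)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$ to $J_H$.

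It remains to bound idleness at the hub. The expected number of loop trips in $[0,H]$ is at most $2CH/\zeta^3$. It also equals $M$ times the expected time during which the loop is open. That time is thus at most $2CH\zeta$, and the hub contributes at most $n+2C^2\zeta$ to $J_H$. A vehicle on the clock adds 1. By (12) and Lemma 1,
$$\mathcal R_H\ge\Gamma-L\Phi-o(nL).$$

*Step 4: repetition.* At time $H$, close all arcs leaving the hub and open all others. Each vehicle becomes idle at the hub within expected time $2D+(k+1)C/M+C+1\le2C$, so all of them do within expected time $2C^2$. Then start again. Revenue is nonnegative and $\Gamma C^2/H=o(1)$. The renewal reward theorem therefore gives long-run revenue at least $\Gamma-L\Phi-o(nL)$.

In the basic version, we make this policy stationary by starting each cycle with one vehicle on the clock, which takes expected time 1 to arrange. Its elapsed travel time gives the time within the cycle. The elapsed times on $(0,j)$ show whether the latest scheduled departure has taken place. The policy regenerates from every initial state, so it is ergodic. The exponential version is a finite communicating Markov decision process, so ergodic stationary policies come arbitrarily close to its optimal value. ∎
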